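\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Wd}{W_{\mathrm{SGD}}}
\newcommand{\Wc}{W_{\mathrm{SDE}}}

\title{Matching Worst-case Errors for Small-step SGD and Its\\ Continuous-time Models on Dimension-free Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time models of stochastic gradient descent (SGD) are studied in the hope that their rates are those of the algorithm. We prove a worst-case form of this principle for every class of $L$-smooth objectives that contains a quadratic and is closed under direct sums and dilations. Examples are the convex, weakly-quasi-convex, Polyak-\L{}ojasiewicz and general non-convex classes. For monotone schedules with small learning rates, the worst expected error of the last iterate under bounded-variance noise equals that of the diffusion, up to an explicit factor. The worst case ranges over all dimensions and all volatilities with the same trace bound. With the problem parameters fixed, the factor tends to one when $K$ steps use learning rates $o(K^{-1/3})$. Upper and lower bounds then transfer in both directions, with their leading constants, however they were proved. If the second moment replaces the variance, continuous-time upper bounds transfer at every horizon: without loss at a Poisson index, and with at most a logarithmic loss at the last iterate for constant learning rates up to $1/L$. Finally, a bound for the algorithm's own covariance is not enough. On a high-dimensional star-convex finite sum, SGD can have error $\Omega(K^{-1/3})$ while its diffusion has error $O(K^{-1/2}\log K)$.
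\end{abstract}

\section{Introduction}
We study the minimization of a smooth, possibly non-convex function $f:\R^d\to\R$ from unbiased estimates of its gradient. The standard method is SGD, and a popular way to understand it is to replace it by a stochastic differential equation (SDE)~\cite{li,ms,kb}. The SDE is easier to analyze, but a rate proved for it is not yet a statement about the algorithm. General approximation theorems do not close this gap, since their constants grow exponentially with the time horizon.

Orvieto and Lucchi~\cite{ol} approached the problem by deriving rates for several non-convex classes twice, once for the SDE and once for SGD, with the same Lyapunov functions. The two lists agree. They asked why, suggested an analogy between the rules for derivatives and for finite differences, and left the general question open. They also argued that expected rates depend only on the first two moments of the noise, so that Gaussian noise is no restriction. Later work has given further parallel proofs~\cite{fontaine} and a way to transfer a given Lyapunov inequality~\cite{walton}. These results relate two \emph{proofs}. They leave open whether the best possible guarantees for the two dynamics agree.

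We compare the best possible guarantees directly, without computing either one. Our contributions are the following.
\begin{enumerate}
\item In Sec.~\ref{sec:models} we isolate the property of a function class that drives the correspondence, namely closure under direct sums and dilations.
\item In Sec.~\ref{sec:main} we prove our main result. On such classes, for monotone schedules with small learning rates, SGD and its models have the same worst-case error up to a factor close to one.
\item In Sec.~\ref{sec:long} we transfer upper bounds to SGD at arbitrary horizons, using models whose noise level is the second moment of the stochastic gradient.
\item In Sec.~\ref{sec:batch} we deduce that, in the regime of the main result, growing the batch and decaying the learning rate have the same worst-case effect on SGD itself.
\item In Sec.~\ref{sec:iso} we show that a rate which relies on isotropy of the noise can hold for the SDE and fail for SGD by a polynomial factor.
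\end{enumerate}

\section{Algorithms, models and function classes}\label{sec:models}
We place a minimizer at the origin and normalize the minimum to zero. Let $\cC$ be a family of $L$-smooth functions $f:\R^d\to[0,\infty)$ with $f(0)=0$, where $d$ may vary. We call $\cC$ \emph{dimension-free} if the following holds.

\medskip\noindent\textbf{(H$\oplus$)} \ If $f,g\in\cC$ and $\lambda>0$, then $(x,y)\mapsto f(x)+g(y)$ and $x\mapsto\lambda^2f(x/\lambda)$ belong to $\cC$. Moreover, $\cC$ contains $y\mapsto\ell y^2/2$ on $\R$ for some $\ell\in(0,L]$.
\medskip

The class of all such $L$-smooth functions satisfies \textbf{(H$\oplus$)}. So does the subclass defined by any combination of the following conditions, with fixed $\tau\in(0,1]$ and $\mu\in(0,L]$: convexity, $\mu$-strong convexity, weak quasi-convexity $\langle\nabla f(x),x\rangle\ge\tau f(x)$ (star-convexity if $\tau=1$), the Polyak-\L{}ojasiewicz inequality $\|\nabla f\|^2\ge2\mu f$, and the restricted secant inequality $\langle\nabla f(x),x\rangle\ge\frac\mu2\|x\|^2$.

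We measure the error by a \emph{criterion} $Q(x)$, which is one of $f(x)$, $\|\nabla f(x)\|^2$ and $\|x\|^2$. It is always computed with the objective that drives the process in question. A starting point is \emph{admissible} if $f(x_0)\le\Delta$ and $\|x_0\|\le R$. Here $\Delta$ is finite, $0<\Delta\le LR^2/2$, and $R=\infty$ is allowed. The letter $C$ denotes a universal constant.

\paragraph{i) The algorithm.} A \emph{run} on $f\in\cC$ starts from a deterministic $x_0$ and follows
\begin{equation}\tag{SGD}
x_{k+1}=x_k-\eta_kG_k,\qquad \E[G_k\mid\F_k]=\nabla f(x_k),
\end{equation}
where $(\F_k)$ is a filtration, $G_k$ is square integrable and $\F_{k+1}$-measurable, and the $\eta_k>0$ are deterministic. Put $h=\eta_0$ and $t_k=\sum_{j<k}\eta_j$. With one-sample variance bound $\sigma^2>0$ and integer batch sizes $b_k$, the usual noise assumption is

\medskip\noindent\textbf{(H$\sigma$)} \ $\E[\|G_k-\nabla f(x_k)\|^2\mid\F_k]\le\sigma_k^2:=\sigma^2/b_k$.

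\paragraph{ii) The model.} An \emph{intensity} is a measurable function $v:[0,T]\to(0,\infty)$ that is bounded and bounded away from zero. A \emph{model} with intensity $v$ is the solution of
\begin{equation}\tag{SDE}
dX(t)=-\nabla f(X(t))\,dt+\sqrt{v(t)}\,S(X(t))\,dB(t),
\end{equation}
where $f\in\cC$, $X(0)$ is deterministic, $B$ is a Brownian motion, and $S:\R^d\to\R^{d\times d}$ is Lipschitz with Frobenius norm $\|S\|_F\le1$. The horizon and intensity \emph{associated with} a schedule of $K$ steps are
\begin{equation}\label{eq:v}
T=t_K,\qquad v(t)=\eta_k\sigma_k^2\quad\text{for }t\in[t_k,t_{k+1}).
\end{equation}
This is the mini-batch model of~\cite{ol} after the time change introduced there, with the learning rate and batch size held constant during each iteration.

\paragraph{Worst-case errors.} Taking suprema over $f\in\cC$ and admissible starting points, we define
\[
\Wd=\sup_{\text{runs with }\textbf{(H$\sigma$)}}\E\,Q(x_K),\qquad
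\Wc(T,v)=\sup_{\text{models with intensity }v}\E\,Q(X(T)).
\]

\paragraph{Which guarantees are covered.} $\Wc$ is the smallest bound that uses the volatility only through $\operatorname{Tr}(SS^\top)\le1$. The proofs of the mini-batch rates in~\cite{ol} use it only in this way. Our results do not cover guarantees that depend on the dimension, on a Lipschitz constant of the Hessian, or on the Lipschitz constant of $S$. Likewise, $\Wd$ ranges over all noise satisfying \textbf{(H$\sigma$)}, which includes noise that does not come from a finite sum.

\section{Matching worst-case errors in continuous and discrete time}

\subsection{Equivalence for the last iterate}\label{sec:main}
We consider schedules of the following kind.

\medskip\noindent\textbf{(H$\eta$)} \ The $\eta_k$ are non-increasing, the $b_k$ are non-decreasing, $h\le1/L$, and $h\sigma_0^2\le\Delta$.
\medskip

With $\beta_k=\max_{k\le j<K}\eta_j/\sigma_j^2$, the quality of the correspondence is governed by
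\[
\rho=hL+L^2\beta_0\Delta+L^3\sum_{k<K}\beta_k\eta_k^2\sigma_k^2 .
\]
For batch size one this is simply $\rho=hL+hL^2\Delta/\sigma^2+L^3\sum_{k<K}\eta_k^3$.

\begin{theorem}\label{thm:main}
Assume \textbf{\upshape(H$\oplus$)} and \textbf{\upshape(H$\eta$)}, and let $(T,v)$ be given by~\eqref{eq:v}. For each criterion $Q$,
\[
\frac{1}{1+C(\sqrt\rho+\rho)}\ \le\ \frac{\Wd}{\Wc(T,v)}\ \le\ 1+C(\sqrt\rho+\rho).
\]
\end{theorem}
\begin{proof}[Proof idea]
A direct sum of many copies turns any gradient flow perturbed by a martingale into a model, with almost the same expected criteria (Lemma~\ref{lem:embed}). An SGD step differs from a flow step followed by a centered jump only by the Euler error. We make that error centered too, by balancing it against a rare large jump in the opposite direction. If no rare jump occurs, the run is reproduced exactly, so the dynamics has no error to amplify. For the other inequality we apply the same device to the SDE sampled at random times. The full proof is in App.~\ref{app:main}.
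\end{proof}

\paragraph{Standard schedules.} Fix $L,\Delta,\sigma$ and take batch size one.
\begin{itemize}
\item Every non-increasing schedule with $h=o(K^{-1/3})$ has $\Wd/\Wc\to1$. For the usual scale $h=O(K^{-1/2})$ the ratio is $1+O(K^{-1/4})$. This includes constant, linear, cosine and step decay.
\item For $\eta_k=h(k+1)^{-a}$ with fixed $a>1/3$, the ratio is $1+O(\sqrt h)$ as $h\to0$, \emph{uniformly in $K$}.
\end{itemize}
The factor does not depend on $\cC$ beyond $L$, and in particular not on $\mu$ or $\tau$. It is a relative error, so it remains informative however small the worst-case errors are.

\paragraph{Small noise.} Some dependence on $\Delta/\sigma^2$ is necessary. Let $\cC$ consist of the functions $L\|x\|^2/2$, and take $Q=f$, $\eta_k=1/L$ and $b_k=1$. Then $\Wd=\sigma^2/(2L)$, whereas $\Wc\ge e^{-2K}\Delta$.

\subsection{Arbitrary horizons}\label{sec:long}
Upper bounds still pass from the model to the algorithm when $\rho$ is large, provided that the intensity is computed from $\E\|G_k\|^2$. First, let iteration $k$ last an exponential time of mean $\eta_k$, independently of everything else. Let $N(t)$ be the number of iterations completed by time $t$. For a constant learning rate, $N(Kh)$ is Poisson with mean $K$.

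\begin{theorem}\label{thm:poisson}
Assume \textbf{\upshape(H$\oplus$)}. Consider a run with $\sum_k\eta_k=\infty$ and an intensity $v$ such that $\E[\eta_{N(t)}\|G_{N(t)}\|^2]\le v(t)$ on $[0,T]$. For every $\varepsilon>0$ there is a model with intensity $v$, on a possibly different member of $\cC$, such that for all three criteria
\[
\sup_{0\le t\le T}\big|\E\,Q(X(t))-\E\,Q(x_{N(t)})\big|\le\varepsilon .
\]
\end{theorem}

No smallness of the learning rates is required. The estimator may depend on the past, as it does under variance reduction. Since the statement is uniform in $t$, it also transfers bounds for a randomly chosen output time. Our next result returns to the last iterate.

\begin{theorem}\label{thm:bridge}
Assume \textbf{\upshape(H$\oplus$)}. Consider a run of $K\ge2$ steps with constant learning rate $h$, admissible start and $\E\|G_k\|^2\le\bar G^2$, where $\bar G>0$. Put
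\[
r=\sum_{k<K}\frac{\E\|\nabla f(x_k)\|^2}{\bar G^2\,(K-k)}\ \le\ 1+\log K .
\]
Then $\E\,Q(x_K)\le e^{4hL}\,(1+1/K)\,\big(1+C(\sqrt r+r)\big)\,\Wc(Kh,\,h\bar G^2)$.
\end{theorem}
\begin{proof}[Proof idea for Thms.~\ref{thm:poisson} and~\ref{thm:bridge}]
With exponential waiting times, the drift of SGD is exactly $-\nabla f$. Conditioning the clock to finish on time changes the drift by a scalar factor, which we cancel with rare jumps. The full proofs are in App.~\ref{app:long}.
\end{proof}

For $h\le1/L$ the loss is thus $O(\log K)$. If $\E\|\nabla f(x_k)\|^2\le\gamma\bar G^2$ for all $k$, it stays bounded up to $K=e^{1/\gamma}$. Tb.~\ref{tb} collects the three statements.

\begin{table}[ht]
\centering\small
\begin{tabular}{cllllc}
\toprule
Thm. & Learning rates & Output & Noise level & Bounds transferred & Factor\\
\midrule
\ref{thm:main} & \textbf{(H$\eta$)} & $x_K$ & variance & upper and lower & $1+C(\sqrt\rho+\rho)$\\
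\ref{thm:poisson} & $\sum\eta_k=\infty$ & $x_{N(t)}$ & second moment & upper, to SGD & $1$\\
\ref{thm:bridge} & constant, $\le1/L$ & $x_K$ & second moment & upper, to SGD & $O(\log K)$\\
\bottomrule
\end{tabular}
\caption{Transfer of worst-case guarantees under \textbf{(H$\oplus$)}.}\label{tb}
\end{table}

\paragraph{Previous literature (approximation and transfer).} Weak approximation results compare SGD with the SDE of the same problem, on bounded time intervals~\cite{li,fontaine} or uniformly in time under strong convexity~\cite{feng}. Walton~\cite{walton} converts a generator inequality for a given SDE into a bound for SGD at all iterations. That result also concerns the same problem and is not limited to gradient drifts. It needs a Lyapunov function, $C^3$ coefficients and moment bounds, and it adds a term of the same order as the noise term, with a problem-dependent constant. Thm.~\ref{thm:main} is a statement about classes. It needs only Lipschitz gradients and two moments, works in both directions, and preserves leading constants as $\rho\to0$. An earlier equivalence of a similar flavor, for exponential mean-square stability of an SDE and its discretization, is due to Higham, Mao and Stuart~\cite{hms}.

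\paragraph{Previous literature (worst cases and random clocks).} Semidefinite programs give worst-case bounds for continuous-time models~\cite{moucer} and, separately, for SGD~\cite{rubbens}. We are not aware of an earlier general comparison of the two optimal values. The use of exponential clocks to remove discretization error comes from the continuized methods of Even et al.~\cite{even}. The term $\nabla f\nabla f^\top$, which separates the second moment from the covariance, also appears in finite-step expansions of SGD~\cite{ignashin}.

\section{Insights provided by the equivalence}

\subsection{Growing batches and decaying learning rates}\label{sec:batch}
The time change of~\cite{ol} shows that the model sees a schedule only through $(T,v)$. Experiments suggest the same for the algorithm~\cite{smith}. We can now prove a worst-case version.

\begin{corollary}
Assume \textbf{\upshape(H$\oplus$)} and \textbf{\upshape(H$\eta$)}. Replace each step $k$ by $b_k$ steps with batch size one and learning rate $\eta_k/b_k$. The worst-case errors of SGD under the two schedules differ by a factor of at most $(1+C(\sqrt\rho+\rho))^2$.
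\end{corollary}
\begin{proof}
The new schedule satisfies \textbf{(H$\eta$)} and has the same $(T,v)$. On the steps replacing step $k$, its value of $\beta$ is $\eta_k/(b_k\sigma^2)\le\beta_k$, and the squared learning rates times $\sigma^2$ add up to $\eta_k^2\sigma_k^2$. Hence its $\rho$ is no larger. Apply Thm.~\ref{thm:main} to both schedules.
\end{proof}

\subsection{Where the Gaussian assumption matters}\label{sec:iso}
Thm.~\ref{thm:main} confirms that Gaussian noise is no restriction when the covariance is also chosen adversarially. For a fixed covariance the situation is different.

\begin{theorem}\label{thm:iso}
\begin{enumerate}
\item[(a)] Let $f\ge0$ be $L$-smooth and weakly-quasi-convex with $\tau\in(0,1]$ and $f(0)=0$. Let $S=I_d/\sqrt d$, let $v$ be constant, and let $\|X(0)\|\le R$. For $T\ge2/L$,
\[
\E f(X(T))\le\frac{R^2+vT}{\tau T}+\frac v4\log\Big(3L\Big(T+\frac{R^2}v\Big)\Big).
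\]
\item[(b)] Fix a schedule with $\eta_k/b_k$ non-increasing. Put $n=\sum_{k<K}b_k$ and $d=n(n+1)$. There is a $1$-smooth star-convex $f\ge0$ on $\R^d$, with $f(0)=0$, such that mini-batch SGD on the $2d$ components $f(x)\pm\langle\mathbf e_i,x\rangle$, started at the basis vector $\mathbf e_1$, satisfies $\E f(x_K)\ge n^{-1/3}/3200$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
The free energy of the isotropic diffusion decreases, so the objective can rise only as much as the entropy allows. Sparse noise has no such constraint, and can carry SGD uphill along a set on which the gradient is tiny. The full proof is in App.~\ref{app:iso}.
\end{proof}

\paragraph{Example.} The noise in (b) is additive, bounded and symmetric, with covariance exactly $I_d/d$. Take $b_k=1$ and $\eta_k=K^{-1/2}$ with $K\ge4$. By (a), the diffusion of this very problem has error at most $(2+\frac14\log(6\sqrt K))/\sqrt K$, while SGD has error $\Omega(K^{-1/3})$. By Thm.~\ref{thm:main}, some other star-convex model with the same intensity also has error $\Omega(K^{-1/3})$.

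That non-equilibrium noise can push a particle uphill is familiar from Brownian motors~\cite{reimann}. In sampling, Paulin and Whalley~\cite{pw} show that the bias of stochastic gradient Langevin dynamics depends on more than the noise covariance.

\section{Conclusion}
On dimension-free classes, and at the small learning rates for which SGD is usually tuned in theory, the algorithm and its continuous-time models have asymptotically the same worst-case error. A worst-case rate therefore needs to be proved only once, on whichever side is easier. The continuous-time proof must allow every volatility of the given size, as Thm.~\ref{thm:iso} shows. We do not know whether the term $L^3\sum\eta_k^3$ is needed for the two-sided equivalence. It would also be interesting to find an analogue for finite sums with uniformly smooth components.

\appendix
\section{Supporting lemmas}
We assume \textbf{(H$\oplus$)} in Apps.~A--C and write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$.

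\subsection{Elementary facts}
Let $\Phi_s$ be the gradient flow of $f\in\cC$. We have $\|\nabla f\|^2\le2Lf$ and $\|\nabla f(x)\|\le L\|x\|$. Along the flow, $\|\frac d{ds}\nabla f\|\le L\|\nabla f\|$ almost everywhere. It follows that $\sqrt Q$ is Lipschitz with a constant depending only on $L$, and that
\begin{equation}\label{eq:flow}
e^{-2Ls}Q(x)\le Q(\Phi_sx)\le e^{2Ls}Q(x),\qquad
\|\Phi_\eta x-x+\eta\nabla f(x)\|\le L\eta^2\|\nabla f(x)\|\quad(\eta\le1/L).
\end{equation}
For the last bound, integrate $\|\nabla f(\Phi_sx)-\nabla f(x)\|\le(e^{Ls}-1)\|\nabla f(x)\|$.

Given processes $Y^1,\dots,Y^m$ and weights $p_i>0$, their \emph{weighted sum} is $Y=(\sqrt{p_i}\,Y^i)_i$, with objective $F(x)=\sum_ip_if(x_i/\sqrt{p_i})\in\cC$. Then
\[
\nabla F(Y)=(\sqrt{p_i}\,\nabla f(Y^i))_i,\qquad Q(Y)=\sum_ip_iQ(Y^i).
\]
The case $m=1$ is a dilation.

A \emph{perturbed flow} with intensity $v$ is a process
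\[
Y(t)=Y(0)-\int_0^t\nabla f(Y(s))\,ds+M(t),\qquad f\in\cC,
\]
where $Y(0)$ is square integrable and known at time zero, and $M$ is a c\`adl\`ag martingale with $M(0)=0$ and $\E\|M(t)-M(s)\|^2\le\int_s^tv$. We call $Y(0)+M$ the \emph{driver}. By Gr\"onwall's lemma, changing the driver by at most $\varepsilon$ in $\sup_t\|\cdot\|_2$ changes $Y$ by at most $e^{LT}\varepsilon$ in the same norm. So $(\E Q(Y(t)))^{1/2}$ depends continuously on the driver, uniformly in $t$ and in the dimension. We use this only for changes that tend to zero, which is why $e^{LT}$ never enters our bounds.

\subsection{From martingale perturbations to models}
\begin{lemma}\label{lem:embed}
For every perturbed flow $Y$ with intensity $v$ and every $\varepsilon>0$, there is a model $X$ with intensity $v$ such that $|\E Q(X(t))-\E Q(Y(t))|\le\varepsilon$ for all $t\in[0,T]$ and all three criteria.
\end{lemma}
\begin{proof}
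We modify $Y$ in four steps, each changing the expected criteria arbitrarily little.

\emph{Step 1: deterministic start.} Replace $Y(0)$ by a function of it that takes finitely many values $y_j$, with probabilities $p_j>0$. Let the $Y^j$ be independent, with the law of $Y$ given $Y(0)=y_j$. Their weighted sum has a deterministic start, intensity $v$, and the same expected criteria.

\emph{Step 2: Brownian noise.} Choose $0=u_0<\dots<u_n=T$ with $\int_{u_j}^{u_{j+1}}v=\delta$, where $\delta<1$ is small. Multiply $M$ by $1-\delta$, so that its increments on this grid have second moment strictly below $\delta$. Let $\tilde B$ be a scalar Brownian motion. Using regular conditional distributions, generate these increments successively from $\tilde B(j+1)-\tilde B(j)$. This gives a martingale in the filtration of $\tilde B$ with the law of $(M(u_j))_j$. By It\^o's representation theorem~\cite[Ch.~V]{ry}, it equals $(\int_0^jH\,d\tilde B)_j$ for a predictable $H$.

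Put $a(s)=\E\|H(s)\|^2+c_j$ on $[j,j+1)$, with $c_j>0$ chosen so that $\int_j^{j+1}a=\delta$. Define $\alpha$ by $\int_0^{\alpha(t)}a=\int_0^tv$. Then $\alpha$ and its inverse are absolutely continuous, $\alpha(u_j)=j$, and $a(\alpha)\alpha'=v$ almost everywhere. This deterministic time change gives a Brownian motion $B$, generating the same filtration as $\tilde B\circ\alpha$, with
\[
M'(t):=\int_0^{\alpha(t)}H\,d\tilde B=\int_0^t\sqrt v\,Z\,dB,\qquad Z=\frac{H(\alpha)}{\sqrt{a(\alpha)}},\qquad \E\|Z(t)\|^2\le1 .
\]
Both $M$ and $M'$ are within $\sqrt\delta$, in $\sup_t\|\cdot\|_2$, of their piecewise constant versions on the grid. These two versions have the same law. We may therefore replace $M$ by $M'$.

\emph{Step 3: bounded volatility.} Take the weighted sum of $m$ independent copies with weights $1/m$. Its volatility $Z^{(m)}$ is block diagonal, with $\|Z^{(m)}(t)\|_F^2=\frac1m\sum_i\|Z^i(t)\|^2$. Project $Z^{(m)}$ onto the unit Frobenius ball. The squared change in the driver is at most
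\[
\int_0^Tv(t)\,\E\big(\|Z^{(m)}(t)\|_F^2-1\big)_+\,dt ,
\]
which tends to zero by the $L^1$ law of large numbers and dominated convergence. We may now assume that $B$ is $m$-dimensional and that $Z$ is predictable in its filtration, with $\|Z\|_F\le1$.

\emph{Step 4: volatility as a function of the state.} Put $J_i(t)=\int_0^ts^i\sqrt{v(s)}\,dB(s)$. Passing through simple processes, we approximate $Z$ in $L^2(dt\otimes\PP)$ by a bounded Lipschitz function of $(t,B(t\wedge r_1),\dots,B(t\wedge r_q))$. Polynomials approximate $\mathbf 1_{[0,r]}v^{-1/2}$ in $L^2(v\,ds)$, so linear combinations of the $J_i(t)$ approximate $B(t\wedge r)$ in $L^2$, uniformly in $t$. After projecting onto a slightly smaller ball and applying a cutoff, we may assume
\[
Z(t)=\kappa(t,J_0(t),\dots,J_p(t)),
\]
where $\kappa$ is Lipschitz, compactly supported, and $\sup\|\kappa\|_F<1$.

Append coordinates $y_*\in\R$ and $y_0,\dots,y_p\in\R^m$, and add $\frac\ell2\|y\|^2$ to the objective. It remains in $\cC$. For small $\gamma>0$, the processes $y_*(t)=\gamma e^{-\ell t}$ and $y_i(t)=\gamma e^{-\ell t}J_i(t)$ satisfy
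\[
dy_*=-\ell y_*\,dt,\qquad dy_i=-\ell y_i\,dt+\sqrt{v(t)}\,\gamma e^{-\ell t}t^i\,dB .
\]
Let $\theta=\ell^{-1}\log(\gamma/y_*)$ for $y_*\in[\gamma e^{-\ell T},\gamma]$, extended continuously by constants. Along the process, $\theta=t$ and $J_i=e^{\ell\theta}y_i/\gamma$. Substituting these expressions makes the whole volatility a Lipschitz function $S$ of the state. For small $\gamma$ we have $\|S\|_F\le1$, and the expected criteria change by $O(\gamma^2)$. Adding zero columns makes $S$ square, and the resulting process is a model.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $A>0$.
\begin{enumerate}
\item[(i)] If $Y$ is a perturbed flow with intensity $Av$, $\E f(Y(0))\le A\Delta$ and $\E\|Y(0)\|^2\le AR^2$, then $\E Q(Y(T))\le A\,\Wc(T,v)$.
\item[(ii)] Let $x_{k+1}=x_k-\eta_k(\nabla f(x_k)+\xi_k)$ with $f\in\cC$, an $\F_0$-measurable $x_0\in L^2$, and martingale differences $\xi_k$. If $\E\|\xi_k\|^2\le A\sigma_k^2$, $\E f(x_0)\le A\Delta$ and $\E\|x_0\|^2\le AR^2$, then $\E Q(x_K)\le A\,\Wd$.
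\end{enumerate}
\end{lemma}
\begin{proof}
Dilate with a weight $p<1/A$, which will tend to $1/A$. The noise bounds then hold with $A=1$, and the constraints on the start hold strictly. Part (i) follows from Lemma~\ref{lem:embed}.

For (ii), note that $x_K$ is a Lipschitz function of $(x_0,\xi_0,\dots,\xi_{K-1})$, with a constant independent of the dimension. Make the start deterministic as in Step~1, and take the weighted sum of $m$ independent copies with weights $1/m$. The conditional variance $V_k$ of its noise is an average of $m$ i.i.d.\ variables with mean at most $\sigma_k^2$. Multiplying that noise by the $\F_k$-measurable factor $\min(1,\sigma_k/\sqrt{V_k})$ enforces \textbf{(H$\sigma$)}. The change has second moment $\E(\sqrt{V_k}-\sigma_k)_+^2\le\E(V_k-\sigma_k^2)_+$, which tends to zero as $m\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Gradient budget and rare jumps}
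For a run with \textbf{(H$\sigma$)} and admissible start, put $a_k^2=\E\|\nabla f(x_k)\|^2$ and $E_k=\E f(x_k)$. For a model with intensity~\eqref{eq:v} and admissible start, put $a_k^2=\eta_k^{-1}\int_{t_k}^{t_{k+1}}\E\|\nabla f(X(s))\|^2ds$ and $E_k=\E f(X(t_k))$. In both cases
\[
\tfrac12\eta_ka_k^2\le E_k-E_{k+1}+\tfrac L2\eta_k^2\sigma_k^2 .
\]
For the run this is the descent lemma with $\eta_k\le1/L$. For the model it follows, even without the factor $\frac12$ on the left, from It\^o's formula applied to mollifications of $f$. Multiply by $2L^2\beta_k$ and sum by parts. Since $\beta_k\ge\eta_k/\sigma_k^2$, $\beta_k$ is non-increasing and $E_k\ge0$, we obtain
\begin{equation}\label{eq:budget}
\sum_{k<K}\frac{L^2\eta_k^2a_k^2}{\sigma_k^2}\le2\rho .
\end{equation}

Set $\delta=\sqrt\rho+\rho$. Suppose that random vectors $e_k$ and numbers $o_k\ge0$ satisfy $\E\|e_k\|^2\le o_k\,\delta\eta_k^2\sigma_k^2$. Draw \emph{coins} $\zeta_k$, independent of each other and of everything else, with
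\[
\zeta_k=1\ \text{ with probability }\frac1{1+o_k},\qquad \zeta_k=-\frac1{o_k}\ \text{ otherwise.}
\]
If $o_k>0$, then $\E\zeta_k=0$ and $\E\zeta_k^2=1/o_k$. If $o_k=0$, then $e_k=0$. In either case $\zeta_ke_k$ is centered given all the other variables, and
\begin{equation}\label{eq:coins}
\E\|\zeta_ke_k\|^2\le\delta\eta_k^2\sigma_k^2,\qquad \PP(\text{all }\zeta_k=1)\ge\exp\Big(-\sum_ko_k\Big).
\end{equation}

\subsection{From a run to a model}
Take a run, and put $\xi_k=G_k-\nabla f(x_k)$ and $e_k=x_k-\eta_k\nabla f(x_k)-\Phi_{\eta_k}x_k$. By~\eqref{eq:flow} we can use coins with $o_k=L^2\eta_k^2a_k^2/(\delta\sigma_k^2)$. By~\eqref{eq:budget}, $\sum_ko_k\le2\rho/\delta$.

Let $Y^\circ$ start at $x_0$ and follow the gradient flow on $[0,\infty)$, except that it jumps by $\zeta_ke_k-\eta_k\xi_k$ at time $t_{k+1}$, for each $k<K$. These jumps are martingale differences, with second moments at most $(1+\delta)\eta_k^2\sigma_k^2$. If all coins equal one, induction gives $Y^\circ(t_k)=x_k$ for every $k\le K$.

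To spread the jumps over time, let $w=\sqrt{h/L}$, let $U$ be independent and uniform on $[0,w]$, and set $Y(t)=Y^\circ(t+U)$. We reveal $U$ at time zero. At a time $t\in(t_j,t_{j+1})$, the second moment of the martingale part of $Y$ grows at rate at most
\[
\frac{1+\delta}w\sum_{k:\ t\le t_{k+1}\le t+w}\eta_k^2\sigma_k^2\ \le\ (1+\delta)\,v(t)\,\frac{w+h}w=(1+\delta)(1+Lw)\,v(t).
\]
Indeed, these indices satisfy $k\ge j$, so $\eta_k\sigma_k^2\le v(t)$, and their $\eta_k$ add up to at most $w+h$.

The jumps of $Y^\circ$ up to time $w$ have total second moment at most $(1+\delta)h\sigma_0^2w\le(1+\delta)\Delta w$. The flow does not increase $f$, and a centered jump raises $\E f$ by at most $L/2$ times its second moment. With~\eqref{eq:flow} and $\Delta\le LR^2/2$, this gives
\[
\E f(Y(0))\le(1+\delta)(1+Lw)\Delta,\qquad \E\|Y(0)\|^2\le e^{2Lw}(1+\delta)(1+Lw)R^2 .
\]
So Lemma~\ref{lem:compare}(i) applies with $A=(1+\delta)e^{3Lw}$. If all coins equal one, then $Y(T)=\Phi_Ux_K$. This event is independent of the run and $Q\ge0$, so $\E Q(Y(T))\ge e^{-2\rho/\delta-2Lw}\,\E Q(x_K)$. Hence
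\begin{equation}\label{eq:forward}
\Wd\le(1+\delta)\exp\big(2\rho/\delta+5\sqrt{hL}\big)\,\Wc(T,v).
\end{equation}

\subsection{From a model to a run}
We combine random evaluation times, as in the randomized midpoint method~\cite{sl}, with a martingale corrector in the manner of Gordin~\cite{gordin}. Take a model $X$ with martingale part $M$, and write $g(s)=\nabla f(X(s))$. Let $s_k$ be uniform on $[t_k,t_{k+1}]$ for $k<K$, independently of each other and of $B$, and let $s_K=T$. Let $\F_k$ be generated by $s_0,\dots,s_k$ and $B(\cdot\wedge s_k)$. Define
\[
D_k=\eta_kg(s_k)-\int_{t_k}^{t_{k+1}}g(s)\,ds,\qquad c_k=\E[D_k\mid\F_k],\qquad c_K=0 .
\]
The vector $D_k$ is $\F_{k+1}$-measurable. It is $\eta_kg(s_k)$ minus its average over $s_k$, which has two consequences. First, $\E c_0=0$ and $\E[c_{k+1}\mid\F_k]=0$. Second, $\|D_k\|_2\le\eta_k\|g(s_k)\|_2=\eta_ka_k$ and
\begin{equation}\label{eq:D}
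\|D_k\|_2\le\eta_k\|g(s_k)-g(t_k)\|_2\le L\eta_k^2(a_k+\sigma_k)\le3\sqrt\rho\,\eta_k\sigma_k .
\end{equation}
The last step uses~\eqref{eq:budget} and $L\eta_k\le\sqrt{hL}\le\sqrt\rho$.

Put $y_k=X(t_k)+M(s_k)-M(t_k)+c_k$. This sequence is adapted, and $y_K=X(T)$. Since $X-M$ has derivative $-g$,
\[
y_{k+1}=y_k-\eta_k\nabla f(y_k)+n_k+e_k,
\]
where
\[
n_k=M(s_{k+1})-M(s_k)+(D_k-c_k)+c_{k+1},\qquad e_k=\eta_k\big(\nabla f(y_k)-g(s_k)\big).
\]
The $n_k$ are martingale differences. Because $\eta_k\sigma_k$ is non-increasing, $\E\int_{s_k}^{s_{k+1}}v\le\eta_k^2\sigma_k^2$. With~\eqref{eq:D}, this gives $\|n_k\|_2\le(1+6\sqrt\rho)\eta_k\sigma_k$. Also $y_k-X(s_k)=\int_{t_k}^{s_k}g+c_k$ has $L^2$ norm at most $2\eta_ka_k$, so $\|e_k\|_2\le2L\eta_k^2a_k$.

We can therefore use coins with $o_k=4L^2\eta_k^2a_k^2/(\delta\sigma_k^2)$, for which $\sum_ko_k\le8\rho/\delta$. Reveal $\zeta_k$ at step $k+1$ and define
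\[
x_0=y_0,\qquad x_{k+1}=x_k-\eta_k\nabla f(x_k)+n_k+\zeta_ke_k .
\]
By~\eqref{eq:coins}, the noise term has second moment at most $A\eta_k^2\sigma_k^2$, where $A=(1+6\sqrt\rho)^2+\delta$.

The vector $y_0-X(0)=M(s_0)+c_0$ is centered, with second moment at most $(1+3\sqrt\rho)^2h^2\sigma_0^2\le(2+18\rho)h\Delta$. Thus $\E f(x_0)$ and $\E\|x_0\|^2$ exceed $\Delta$ and $R^2$ by a factor of at most $1+hL(1+9\rho)\le1+10\rho\le A$. So Lemma~\ref{lem:compare}(ii) applies. If all coins equal one, then $x_K=y_K=X(T)$. Hence
\begin{equation}\label{eq:backward}
\Wc(T,v)\le\big((1+6\sqrt\rho)^2+\delta\big)\,e^{8\rho/\delta}\,\Wd .
\end{equation}

Finally, $\rho/\delta$ and $\sqrt{hL}$ are both at most $\min(1,\sqrt\rho)$. The factors in~\eqref{eq:forward} and~\eqref{eq:backward} are therefore at most $1+C\delta$. \qed

\section{Proofs for arbitrary horizons}\label{app:long}
We use a standard fact about jumps that occur at a stochastic rate. If the expected sum of their squared norms is finite, then their sum minus its compensator is a square-integrable martingale. The second moment of its increment over an interval is the expected sum of the squared jumps in that interval.

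\subsection{Proof of Theorem~\ref{thm:poisson}}
Since $\sum_k\eta_k=\infty$, the counter $N(t)$ is finite almost surely. At time $t$, reveal the path of $N$ up to $t$ together with $\F_{N(t)}$. While $N=k$, the process $Y(t)=x_{N(t)}$ jumps at rate $1/\eta_k$ by $-\eta_kG_k$, whose conditional mean is $-\eta_k\nabla f(x_k)$. The compensator of the jumps is thus $-\int_0^t\nabla f(Y(s))\,ds$. Squared jumps accumulate at the expected rate $\E[\eta_{N(t)}\|G_{N(t)}\|^2]\le v(t)$. So $Y$ is a perturbed flow with intensity $v$, and Lemma~\ref{lem:embed} applies. \qed

\subsection{Proof of Theorem~\ref{thm:bridge}}
Let $T=Kh$, $a_k^2=\E\|\nabla f(x_k)\|^2$ and $\delta>0$. Draw $K+1$ independent uniform points in $[0,T]$, independently of the run, and now let $N(t)$ count those up to time $t$. This counter has rate $\lambda(t)=(K+1-N(t-))/(T-t)$. Add a stopping event that occurs at rate
\[
\kappa(t)=\frac{(h\lambda(t)-1)^2\,a_{N(t-)}^2}{\delta h\bar G^2}\quad\text{while }N(t-)<K,
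\]
and at rate zero afterwards. This event is also independent of the run.

Let $Y(t)=x_{N(t)}$ until the stopping event occurs or $N$ reaches $K$. At the stopping event, $Y$ jumps by $(h\lambda-1)\nabla f(x_N)/\kappa$. After either event, $Y$ follows the gradient flow. Before them, the compensator of the jumps has density
\[
-h\lambda\nabla f(x_N)+(h\lambda-1)\nabla f(x_N)=-\nabla f(Y).
\]
(Where $\kappa=0$, the second term vanishes almost surely.) Squared jumps accumulate at an expected rate of at most $h^2\bar G^2(K+1)/T+\delta h\bar G^2$. So $Y$ is a perturbed flow with intensity $(1+1/K+\delta)h\bar G^2$.

We next bound the chance of stopping. For $k<K$, put $j=K+1-k\ge2$ and $y=1-t/T$. Then $\PP(N(t)=k)=\binom{K+1}jy^j(1-y)^k$, and on this event $h\lambda=j/(Ky)$. Evaluating three Beta integrals gives
\begin{align*}
\int_0^T\PP(N(t)=k)\Big(\frac j{Ky}-1\Big)^2dt
&=h\Big[\frac{j(K+1)}{(j-1)K}-2+\frac K{K+2}\Big]\\
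&=h\Big[\frac{1+1/K}{K-k}+\frac1K-\frac2{K+2}\Big]\le\frac{2h}{K-k}.
\end{align*}
Hence $\E\int_0^T\kappa\le2r/\delta$. The $K$-th point $\bar t$ satisfies $\E(T-\bar t)=2T/(K+2)\le2h$. By independence, \eqref{eq:flow} and Jensen's inequality,
\[
\E Q(Y(T))\ge\E\exp\Big(-\int_0^T\kappa-2L(T-\bar t)\Big)\ \E Q(x_K)\ge e^{-2r/\delta-4hL}\,\E Q(x_K).
\]
Apply Lemma~\ref{lem:compare}(i) with $A=1+1/K+\delta$. Choose $\delta=\sqrt r+r$, or let $\delta\to0$ if $r=0$. \qed

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

\subsection{Upper bound for the isotropic diffusion}
Put $\theta=v/(2d)$. We may assume that $e^{-f/\theta}$ is integrable. Otherwise add $\varepsilon\|x\|^2/2$ to $f$, which preserves weak quasi-convexity, and let $\varepsilon\to0$ using Gr\"onwall's lemma. It\^o's formula gives
\begin{equation}\label{eq:wqc}
\E\|X(T)\|^2+2\tau\int_0^T\E f(X(s))\,ds\le R^2+vT .
\end{equation}
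Let $\mathrm{Ent}$ denote differential entropy and $P=e^{2\mathrm{Ent}/d}/(2\pi e)$ the entropy power. Gaussians maximize entropy for a given second moment, so $P(X(T))\le(R^2+vT)/d$.

For a lower bound on $P$, consider the Euler scheme with step $\gamma<1/L$. The map $x\mapsto x-\gamma\nabla f(x)$ is bi-Lipschitz, with Jacobian at least $(1-\gamma L)^d$. Entropy power is superadditive over independent sums~\cite{ct}, so the Euler iterates satisfy $P_{j+1}\ge(1-\gamma L)^2P_j+2\theta\gamma$. As $\gamma\to0$ they converge in $L^2$ to the diffusion. Entropy is upper semicontinuous under this convergence, because relative entropy to a Gaussian is lower semicontinuous. Therefore, for $s\ge1/L$,
\[
P(X(s))\ge\frac\theta L\,(1-e^{-2Ls})\ge\frac v{3dL}.
\]
The law proportional to $e^{-f/\theta}$ is invariant, and relative entropy to it cannot increase. Equivalently, the free energy $\E f(X(s))-\theta\,\mathrm{Ent}(X(s))$ is non-increasing~\cite{jko}. For $s\in[T/2,T]$ we obtain
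\[
\E f(X(T))\le\E f(X(s))+\frac{\theta d}2\log\frac{P(X(T))}{P(X(s))}\le\E f(X(s))+\frac v4\log\frac{3L(R^2+vT)}v .
\]
Average over $s\in[T/2,T]$ and use~\eqref{eq:wqc}. \qed

\subsection{Lower bound for SGD}
We construct a function on the sphere that increases along a set of its critical points, in the spirit of Whitney~\cite{whitney}. We then extend it homogeneously, which is a known source of star-convex functions~\cite{lv}.

\emph{Target values.} Put $c=1/400$, $u=n^{1/3}$, $V_k=\sum_{j<k}\eta_j^2/b_j$ and $\Gamma=1+V_K$. If $t_K<u$, let $\theta_k=c/(\Gamma u)$ for all $k$. Otherwise let $k_0$ be the largest index with $\sum_{k_0\le k<K}\eta_k\ge u$, and let
\[
\theta_k=\frac c\Gamma\min\big\{(V_k-V_{k_0})_+,\,1/u\big\}.
\]
In this case Cauchy--Schwarz gives $V_K-V_{k_0}\ge u^2/n=1/u$. Also $\theta_k=0$ for $k\le k_0$, and $\sum_{k_0<k<K}\eta_k<u$. So in both cases $0\le\theta_k\le c$ and
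\begin{equation}\label{eq:theta}
\theta_K=\frac c{\Gamma u},\qquad\sum_{k<K}\eta_k\theta_k\le c,\qquad0\le\theta_k-\theta_j\le\frac c\Gamma(V_k-V_j)\quad(j<k).
\end{equation}

\emph{Target trajectories.} The noise $\xi_k$ is an average of $b_k$ independent uniform draws from $\{\pm\mathbf e_i\}$. Call a sequence of $n$ draws \emph{good} if their indices are distinct and different from $1$. This has probability at least $1-n(n+1)/(2d)=1/2$. For each good sequence define
\[
z_0=\mathbf e_1,\qquad z_{k+1}=(1-2\eta_k\theta_k)z_k-\eta_k\xi_k .
\]
By~\eqref{eq:theta}, every product of the factors $1-2\eta_k\theta_k$ over distinct steps lies in $[1/2,1]$. Hence the first coordinate of $z_k$ lies in $[1/2,1]$. For each $i<k$ there are $b_i$ further coordinates with modulus between $\eta_i/(2b_i)$ and $\eta_i/b_i$, and all others vanish. In particular $(1+V_k)/4\le\|z_k\|^2\le\Gamma$.

Let $j<k$, and let $z'$ come from any good sequence. Apart from the first coordinate, the support of $z'_j$ has $\sum_{i<j}b_i$ elements. Since $\eta_i/b_i$ is non-increasing, the part of $z_k$ outside the support of $z_j'$ has squared norm at least $(V_k-V_j)/4$. With $\hat z=z/\|z\|$, we get
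\[
\|\hat z_k-\hat z'_j\|^2\ge\frac{V_k-V_j}{4\Gamma}>0 .
\]
Let $E$ be the finite set of all the points $\hat z_k$, and put $\theta(\hat z_k)=\theta_k$ and $\Lambda=16c$. By~\eqref{eq:theta},
\begin{equation}\label{eq:holder}
|\theta(a)-\theta(a')|\le\tfrac\Lambda4\|a-a'\|^2\qquad(a,a'\in E).
\end{equation}

\emph{Interpolation.} Following the extension formula of~\cite{alm}, define
\[
p(x)=\min_{a\in E}\big\{\theta(a)+\tfrac\Lambda2\|x-a\|^2\big\}+\tfrac\Lambda2\|x\|^2,\qquad\Theta=\operatorname{conv}p-\tfrac\Lambda2\|\cdot\|^2,
\]
where $\operatorname{conv}p$ is the convex envelope. The inequality $p(x+y)+p(x-y)\le2p(x)+2\Lambda\|y\|^2$ passes to the envelope, by shifting all the points of a convex combination by $\pm y$. So $\operatorname{conv}p$ is convex and $2\Lambda$-smooth, and $\Theta$ is $\Lambda$-smooth. Since $p\ge\frac\Lambda2\|\cdot\|^2$, we have $\Theta\ge0$.

For $a\in E$, the function $\theta(a)-\frac\Lambda2\|x-a\|^2+\frac\Lambda2\|x\|^2$ is affine, and it lies below $p$ by~\eqref{eq:holder}. Thus $|\Theta(x)-\theta(a)|\le\frac\Lambda2\|x-a\|^2$, which gives $\Theta(a)=\theta(a)$ and $\nabla\Theta(a)=0$. On the unit ball it follows that $\Theta\le3\Lambda$ and $\|\nabla\Theta\|\le2\Lambda$.

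\emph{The objective.} Let $f(x)=\|x\|^2\Theta(\hat x)$ and $f(0)=0$. Then $\langle\nabla f(x),x\rangle=2f(x)\ge f(x)\ge0$, so $f$ is star-convex. Its gradient is $\|x\|\Psi(\hat x)$, where
\[
\Psi(\omega)=2\Theta(\omega)\,\omega+(I-\omega\omega^\top)\nabla\Theta(\omega).
\]
On the unit sphere, $\|\Psi\|\le8\Lambda$ and $\Psi$ is $13\Lambda$-Lipschitz. For $\|x\|\ge\|y\|>0$ we have $\|y\|\,\|\hat x-\hat y\|\le\|x-y\|$. Hence $\nabla f$ is Lipschitz with constant $21\Lambda\le1$.

Finally, $\nabla f(z_k)=2\theta_kz_k$, so $x_k=z_k$ for all $k$ whenever the draws are good. Therefore
\[
\E f(x_K)\ge\frac12\cdot\frac\Gamma4\cdot\frac c{\Gamma u}=\frac{n^{-1/3}}{3200}.\qquad\qed
\]

\end{document}
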